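\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rul}{\leftarrow}
\newcommand{\FD}{\mathcal{D}}
\newcommand{\Conf}{\mathcal{X}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\Gates}{\mathcal{G}}
\newcommand{\lfd}[1]{\left\lfloor\begin{array}{l}#1\end{array}\right\rfloor}
\newcommand{\en}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Eliminating Fixpoint Definitions on Finite Structures\\ Can Require Predicates of Higher Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much information must be guessed when a fixpoint definition is reduced to classical logic. We construct positive propositional definitions with at most $n$ defined atoms and $n^{1+o(1)}$ rules and open atoms for which every reduction of polynomial size and depth at most $(\log n)^{1-\varepsilon}$ needs $\Omega(n\log\log n)$ auxiliary atoms. The bound is unconditional. Consequently, for every $k\geq1$, a single rule defining a $k$-ary predicate from $(k+1)$-ary input predicates cannot be replaced, on finite structures, by a finite first-order theory whose auxiliary symbols are predicates of arity at most $k$. This holds even with arbitrary built-in relations, while arity $k+1$ always suffices. In particular, monadic least fixpoint logic is not contained in monadic NP with arbitrary built-in relations.
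\end{abstract}

\section{Introduction}

A common way to compute with recursive rules is to translate them into a logic without recursion. This is done for logic programs \cite{Janhunen06,Niemela08}, and Hou, De Cat and Denecker \cite{HDD10} do it for FO(FD), their extension of first-order logic (FO) with nested least and greatest fixpoint definitions. These translations use \emph{level mappings}: the solver guesses when each atom is derived as well as whether it is true. For $n$ defined atoms, the model takes $n$ bits and the levels take about $n\log n$. In a relational first-order language, the levels of a $k$-ary predicate are stored in a predicate of arity $k+1$.

This paper asks whether the additional information is needed. If a constant number of bits per defined atom were enough, fixpoint definitions would be a convenient notation for classical theories with a search space of the same order. For $k=1$, the question belongs to the study of monadic NP. Connectivity has a unary inductive definition and is not in monadic NP \cite{Fagin75}, even with a built-in order or built-in relations of small degree \cite{FSV95,Schwentick95,Schwentick96}. A translation, however, may use arithmetic or any other precomputed relation. For $k\geq2$ it can even guess order and arithmetic itself. The classical lower bound that tolerates arbitrary built-in relations, due to Ajtai \cite{Ajtai83}, concerns properties needing far more than $n\log n$ guessed bits. No definition with $n$ ground defined atoms is that hard.

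We prove that a constant number of bits per defined atom is not enough. For every fixed $0<\varepsilon<1/2$, we construct definite Horn definitions with at most $n$ defined atoms and $n^{1+o(1)}$ rules and open atoms. Every circuit of polynomial size and depth at most $(\log n)^{1-\varepsilon}$ that verifies that all defined atoms are derivable must guess $\Omega(n\log\log n)$ bits. This covers clausal encodings and the groundings of all fixed FO theories. No locality, uniformity or complexity-theoretic assumption is made.

From this we determine the worst-case cost in arity of eliminating definitions on finite structures. For each $k\geq1$, we give one rule, defining a $k$-ary predicate from $(k+1)$-ary input predicates, that cannot be eliminated with auxiliary predicates of arity $k$, whatever relations are built in. Standard level mappings show that arity $k+1$ is enough for all definitions of $k$-ary predicates, however they are nested.

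Section~\ref{sec:pre} fixes the notion of reduction, and Section~\ref{sec:hard} constructs the hard definitions. The lower bound is proved in Section~\ref{sec:lower} and transferred to FO(FD) in Section~\ref{sec:fo}. Section~\ref{sec:app} gives applications. Section~\ref{sec:con} discusses what remains open and credits the earlier ideas that we use.

\section{Fixpoint definitions and their reductions}\label{sec:pre}

We write $[a]=\{1,\dots,a\}$, take logarithms to base 2, and identify a truth assignment with its set of true atoms.

\subsection{Fixpoint definitions}

We use the syntax and semantics of \cite{HDD10}. A \emph{least fixpoint definition} (LFD) without subdefinitions is a set of rules $\forall\bar x\,(P(\bar x)\rul\varphi)$, written between $\lfloor$ and $\rfloor$. The predicates in the heads are \emph{defined} and occur only positively in the bodies. The other symbols are \emph{open}. A model interprets the defined predicates by the least relations closed under the rules. Greatest fixpoint definitions (GFDs) are dual, and both kinds can be nested. Our lower bounds use a single LFD without nesting.

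In the propositional case we allow several rules for an atom. A propositional LFD is a \emph{Horn definition} if it has no subdefinitions and every body is a conjunction of atoms.

\subsection{Reductions}

A \emph{circuit} is built from literals and constants by AND and OR gates of unbounded fan-in. Its \emph{size} counts gates and wires. A set of clauses is a circuit of depth two.

\begin{definition}[Reduction]
Let $\FD$ be a Horn definition with set of open atoms $U$. A set $O\subseteq U$ is \emph{sufficient} if all defined atoms are true in the model of $\FD$ that extends $O$. A \emph{reduction of $\FD$ with $s$ auxiliary atoms} is a circuit $V$ such that, for all $O\subseteq U$,
\[
O\text{ is sufficient}\quad\text{iff}\quad V(O,w)=1\text{ for some }w\in\{0,1\}^s .
\]
\end{definition}

This asks less than equivalence. If the models of a formula, restricted to the atoms of $\FD$, are the models of $\FD$, then replacing the defined atoms by true gives a reduction.

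\begin{example}\label{ex:levels}
Let $\FD$ have $n$ defined atoms and size polynomial in $n$. Guess a level in $[n]$ for each defined atom. Check that each such atom has a rule whose open body atoms are true and whose defined body atoms have smaller levels. This is a reduction of polynomial size and constant depth with $n\lceil\log n\rceil$ auxiliary atoms.
\end{example}

\section{A family of hard definitions}\label{sec:hard}

The construction stores information in the order in which atoms are derived. A block of $b$ atoms becomes true in $D+1$ instalments. It thus passes through a chain of $D$ intermediate sets, which carries about $b\log D$ bits. Each set is used, while it is present, as part of an address in a table. The tables are given by the open atoms and determine the chains of later blocks.

\subsection{Sites, blocks and tables}

Fix $0<\varepsilon<1/2$. Throughout, $n$ is sufficiently large, and
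\begin{gather*}
L=\log n,\qquad D=\lfloor L^{\varepsilon/9}\rfloor,\qquad h=\lceil L^{1-\varepsilon}\rceil,\qquad b=(D+1)h,\\
\ell=\lceil L^5\rceil,\qquad m=\Big\lfloor\frac{n}{(b+1)\ell^D}\Big\rfloor,\qquad N=m\ell^D,\qquad M=DN .
\end{gather*}
Then $\ell^D=n^{o(1)}$, $m=n^{1-o(1)}$, $bN=(1-o(1))n$ and $M\leq n/h$.

We need two graphs. The first is the depth-robust graph of Erd\H{o}s, Graham and Szemer\'edi \cite{EGS75}. The following form is a special case of \cite[Theorem 4.1]{ABP18}.

\begin{lemma}\label{lem:robust}
For all large $\ell$ there is a directed graph $G$ on $[\ell]$, with edges from smaller to larger vertices and in-degree $O(\log\ell)$, such that deleting any set of at most $\ell/4$ vertices leaves a path with at least $\ell/4$ vertices.
\end{lemma}

For our parameters, the in-degree of $G$ is at most $D$. The second graph is a standard disperser.

\begin{lemma}\label{lem:disperser}
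There are $2D^4$ permutations of $[m]$ with the following property. Let $\Gamma(i)$ be the set of images of $i$ under them. If $A\subseteq[m]$ and $|A|\geq m/D^2$, then $\bigcup_{i\in A}\Gamma(i)$ misses at most $m/D^2$ elements of $[m]$.
\end{lemma}

\begin{proof}
Let $A,A'\subseteq[m]$ both have at least $m/D^2$ elements. A random permutation maps $A$ outside $A'$ with probability at most $(1-D^{-2})^{m/D^2}\leq\exp(-m/D^4)$. All of $2D^4$ independent permutations do so with probability at most $\exp(-2m)$. There are at most $4^m<\exp(2m)$ pairs $A,A'$.
\end{proof}

\begin{definition}[Sites and blocks]
A \emph{site} is an element of $[\ell]^D$. For distinct sites $u,u'$, let $\delta(u,u')$ be the largest coordinate in which they differ. Sites are ordered by their values in that coordinate. We write $u'\to_j u$ if the sites differ only in coordinate $j$ and $(u'_j,u_j)$ is an edge of $G$. For $j\in[D]$, the \emph{$j$-cell} of $u$ consists of the sites that agree with $u$ in all coordinates $j,\dots,D$.

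A \emph{block at $u$} is a pair $\beta=(u,i)$ with $i\in[m]$. The $N$ blocks are ordered by site and then by index. We write $\beta^-$ for the predecessor of $\beta$, and $\mathit{end}_j(\beta)$ for the last block whose site is in the $j$-cell of $u$.
\end{definition}

Two facts about a site $u^*$ follow directly from the ordering.
\begin{itemize}
\item[(F1)] The $j$-cell of $u$ lies entirely before $u^*$ iff $u<u^*$ and $j\leq\delta(u,u^*)$.
\item[(F2)] Let $u'\to_j u$. If $u=u^*$, or if $u<u^*$ and $j\geq\delta(u,u^*)$, then $u'<u^*$ and $\delta(u',u^*)=j$.
\end{itemize}

\begin{definition}[Tables and entries]
A \emph{table} is a pair $v=(\beta,j)$ of a block and a number $j\in[D]$. There are $M$ tables. A \emph{value} of $(\beta,j)$ is a subset of $[b]$ of size $jh$. The \emph{inputs} of $((u,i),j)$ are the tables
\[
((u',i'),j')\qquad\text{with } j'\geq j,\quad u'\to_{j'}u,\quad i'\in\Gamma(i).
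\]
An \emph{entry} of $v$ consists of $v$ itself, an \emph{address} that gives a value for each input of $v$, and an \emph{output} that is a value of $v$. The set of all entries is $U$.
\end{definition}

A table has at most $2D^6$ inputs, and hence at most $2^{(2D^6+1)b}$ entries.

\subsection{The rules}

The open atoms are the entries. Each block $\beta$ has a defined \emph{clock atom} $c_\beta$ and defined \emph{data atoms} $p_{\beta,a}$ for $a\in[b]$. For an entry $e$, let $\en e$ be the conjunction of $e$ and all atoms $p_{\beta',a}$ such that $a$ belongs to the value that the address of $e$ gives to an input $(\beta',j')$.

\begin{definition}[The definition $\FD_n$]
For every block $\beta$, the Horn definition $\FD_n$ contains all rules of the following forms, where $e_i$ ranges over the entries of $(\beta,i)$:
\begin{align}
c_\beta&\rul c_{\beta^-}\land\en{e_1}\land\dots\land\en{e_D},\label{r:clock}\\
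p_{\beta,a}&\rul c_{\mathit{end}_j(\beta)}\land\en{e_j}\land\dots\land\en{e_D},\label{r:data}\\
p_{\beta,a}&\rul c_{\mathit{last}}.\label{r:last}
\end{align}
In (\ref{r:clock}), $c_{\beta^-}$ is omitted for the first block. In (\ref{r:data}), $j\in[D]$ and $a$ must belong to the output of each of $e_j,\dots,e_D$. In (\ref{r:last}), $a\in[b]$ is arbitrary and $\mathit{last}$ is the last block.
\end{definition}

There are $(b+1)N\leq n$ defined atoms. Since $D^7b=O(L^{1-\varepsilon/9})$, there are $n^{1+o(1)}$ rules and open atoms, and every body has length $o(\log n)$.

\subsection{Configurations}

\begin{definition}[Configuration]
A \emph{configuration} $x$ gives each table $(\beta,j)$ a value $x_{\beta,j}$ such that
\[
x_{\beta,1}\subset\dots\subset x_{\beta,D}\subset x_{\beta,D+1}:=[b].
\]
The set of configurations is $\Conf$. For a table $v$, let $y_v(x)$ be the entry of $v$ whose address and output agree with $x$. Let $Y(x)$ be the set of these $M$ entries. A set $B\subseteq U$ is \emph{compatible} with $x$ if it contains no entry whose address agrees with $x$.
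\end{definition}

Put $W_j=\binom{(j+1)h}{h}\geq(j+1)^h$. Choosing each chain from the top down gives $|\Conf|=\prod_{j=1}^DW_j^N$. Hence
\begin{equation}\label{eq:entropy}
\log|\Conf|\geq Nh\log\big((D+1)!\big)=(\varepsilon/9-o(1))\,n\log\log n .
\end{equation}

\begin{example}
For illustration, take $D=2$, $h=1$, $x_{\beta,1}=\{2\}$ and $x_{\beta,2}=\{2,3\}$, with open atoms $Y(x)$. The atom $p_{\beta,2}$ can be derived when the clock has passed the site of $\beta$. Later sites in the same row then read the value $\{2\}$. When the clock has passed the row, $p_{\beta,3}$ follows, and later rows read $\{2,3\}$. From then on, entries with the wrong address $\{3\}$ can fire in the finished row, if any are present. They do no harm, because rule (\ref{r:data}) also requires an entry of the second table of the block.
\end{example}

\begin{proposition}\label{prop:critical}
Let $B$ be compatible with $x$, and let $Y'\subseteq Y(x)$. Then $B\cup Y'$ is sufficient iff $Y'=Y(x)$.
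\end{proposition}

\begin{proof}
Suppose $Y'=Y(x)$. We derive the clock atoms by induction on their site $u^*$. Assume that those at earlier sites are derived. We first show, by induction on $u<u^*$, that $p_{\beta,a}$ is derived whenever $\beta$ is at $u$ and $a\in x_{\beta,\delta(u,u^*)}$. Apply (\ref{r:data}) with $j=\delta(u,u^*)$ and the entries from $Y(x)$. Their outputs contain $a$ because the values form a chain. The clock atom in the body is derived by (F1). The data atoms in the body are derived by (F2) and the inner induction hypothesis. This completes the inner induction. By (F2) again, $\en{y_v(x)}$ holds for all tables $v$ at $u^*$, so (\ref{r:clock}) derives the clock atoms at $u^*$. In the end, (\ref{r:last}) derives all data atoms.

Now suppose that $Y'$ omits the entry of a table of a block $\beta^*$ at $u^*$. We show that
\[
I=\{c_\beta\mid\beta<\beta^*\}\cup\{p_{\beta,a}\mid\beta\text{ is at some }u<u^*,\ a\in x_{\beta,\delta(u,u^*)}\}
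\]
is closed under the rules. Since $c_{\beta^*}\notin I$, this finishes the proof.

Consider a table $v=(\beta,j)$ at $u$, where either $u=u^*$, or $u<u^*$ and $j\geq\delta(u,u^*)$. Let $e$ be an entry of $v$ with $\en e$ true in $B\cup Y'\cup I$. By (F2), the value that $e$ gives to an input $(\beta',j')$ is contained in $x_{\beta',j'}$. Both sets have size $j'h$, so they are equal. Compatibility gives $e\notin B$. Therefore
\begin{equation}\label{eq:only}
e=y_v(x)\in Y' .
\end{equation}

By (\ref{eq:only}), no rule (\ref{r:clock}) for $\beta^*$ has a true body. The rules (\ref{r:clock}) for later blocks and the rules (\ref{r:last}) have a false clock atom in their bodies. Finally, suppose that a rule (\ref{r:data}) for a block $\beta$ at $u$ has a true body. The block $\mathit{end}_j(\beta)$ is last at its site and precedes $\beta^*$, so its site precedes $u^*$. By (F1), $u<u^*$ and $j\leq\delta(u,u^*)$. The rule thus contains an entry of $(\beta,\delta(u,u^*))$. By (\ref{eq:only}), its output is $x_{\beta,\delta(u,u^*)}$, so the head is in $I$.
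\end{proof}

\section{Reductions to propositional logic}\label{sec:lower}

Throughout this section, $V$ is a reduction of $\FD_n$ with $s$ auxiliary atoms, size at most $n^C$ and depth at most $d=\lfloor L^{1-\varepsilon}\rfloor$. Asymptotic constants may depend on $C$ and $\varepsilon$. We may assume $s\leq nL$, since otherwise the bound we want already holds.

We hide $Y(x)$ among random entries $B$. The circuit has to check every entry of $Y(x)$, and we show that its gates allow us to locate these entries in at most $L^4$ stages. The dependencies between tables are much deeper than that. So many addresses are located before their values have been computed, and this gives a short description of $x$.

Replace each gate of $V$ by a balanced tree of gates of the same type and fan-in at most two. Let $\Gates$ be the set of gates of the resulting circuit. Then $|\Gates|=n^{O(1)}$, and the height of the circuit is at most $L^2$. Each new gate is an AND or an OR of some inputs of an old gate. Hence any conjunction of members of $\Gates$ is still computed by a circuit of depth $d+1$ and size $n^{O(1)}$.

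\subsection{Short lists}

For a Boolean function $f$ and disjoint sets of variables $H$ and $A$, put
\[
\partial_Hf(A)=\sum_{H'\subseteq H}(-1)^{|H\setminus H'|}f(A\cup H').
\]
This is the coefficient of the monomial $H$ in the real multilinear polynomial of $f$ after the variables in $A$ are set to 1.

\begin{definition}[Tests and lists]
A \emph{test} is a function on subsets $O$ of $U$ of the form
\[
f(O)=\bigwedge_{g\in Q}g(O\cup A,w),
\]
where $w\in\{0,1\}^s$, $Q\subseteq\Gates$, $A\subseteq U$ and $|Q|,|A|\leq M$. For $B\subseteq U$ and $z\geq1$, its \emph{list} is
\[
\List_z(f,B)=\{H\subseteq U\setminus B\mid |H|=z,\ \partial_Hf(B)\neq0\}.
\]
\end{definition}

We use the following form of the switching lemma.

\begin{theorem}[{Harsha, Molli and Shankar \cite[Theorem 1.1]{HMS23}}]\label{thm:hms}
Let $F$ be an AND-OR formula of depth $d+1$ and size at most $S$. Independently leave each variable free with probability $\gamma$, and otherwise give it a uniformly random truth value. The restricted function has decision tree depth at least $i$ with probability at most $(\gamma\lambda)^i$, where $\lambda=O\big(32^d(1+(\log S)/d)^d\big)$.
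\end{theorem}

A test unfolds into a formula of depth $d+1$ and size $n^{O(d)}$. So one value $\lambda\geq1$ works for all tests and all their restrictions, with
\[
\log\lambda=O(d\log L)=o(b).
\]
Put $q=2^{-b-1}$ and $t=\lceil nL^2\rceil$.

\begin{lemma}\label{lem:list}
Let $f$ be a test, and let $B$ contain each entry independently with probability $q$. With probability at least $1-2\cdot3^{-t}$,
\begin{equation}\label{eq:list}
|\List_z(f,B)|\leq\Big(\frac{18\lambda t}{qz}\Big)^z\qquad\text{for all }1\leq z\leq t.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=1/(6\lambda)$. Keep each variable independently with probability $2q/(1-\gamma)\leq1$, and set the others to 0. Apply the restriction of Theorem~\ref{thm:hms} to the variables that are kept. The set of variables set to 1 has the distribution of $B$. Given $B$, the other variables are free independently, each with probability at least $2\gamma q$.

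Let $\Theta$ be the decision tree depth of the restricted function. Then $\mathbb E[3^\Theta]\leq\sum_{i\geq0}3^i6^{-i}=2$. By Markov's inequality,
\[
\mathbb E[3^\Theta\mid B]\leq3^t
\]
except with probability at most $2\cdot3^{-t}$. Fix a set $B$ for which this holds.

The members of $\List_z(f,B)$ that consist of free variables are exactly the monomials of degree $z$ of the restricted function. A decision tree of depth $\Theta$ has at most $2^z\binom\Theta z$ such monomials. This follows by induction from the decomposition $f_0+y(f_1-f_0)$ at the root variable $y$. Also,
\[
\binom\Theta z(z/t)^z\leq(1+z/t)^\Theta\leq3^{z\Theta/t}.
\]
Since $z\leq t$, Jensen's inequality now gives
\[
|\List_z(f,B)|\,(2\gamma q)^z\leq(2t/z)^z\,\mathbb E[3^{z\Theta/t}\mid B]\leq(6t/z)^z ,
\]
which is (\ref{eq:list}).
\end{proof}

\begin{proposition}\label{prop:background}
There is a set $B\subseteq U$ such that (\ref{eq:list}) holds for every test and $B$ is compatible with at least $2^{-M-1}|\Conf|$ configurations.
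\end{proposition}

\begin{proof}
Choose $B$ as in Lemma~\ref{lem:list}. There are at most $2^sn^{O(M)}=2^{O(nL)}$ tests, so (\ref{eq:list}) fails for some test with probability at most $2^{-M-1}$. For a fixed $x$, each table has at most $2^b$ entries whose address agrees with $x$. Thus $B$ is compatible with $x$ with probability at least $(1-q)^{2^bM}\geq2^{-M}$. With probability at least $2^{-M-1}$, it is both compatible with $x$ and satisfies (\ref{eq:list}) for all tests. Average over $x$.
\end{proof}

Fix such a set $B$, and let $\Conf_B$ be the set of configurations with which it is compatible.

\subsection{Stages}

Let $x\in\Conf_B$. For a set $A$ of tables, write $y(A)=\{y_v(x)\mid v\in A\}$. This set is disjoint from $B$. By Proposition~\ref{prop:critical}, we can choose $w$ with $V(B\cup Y(x),w)=1$. Each gate $g\in\Gates$ then induces a Boolean function
\[
\hat g(A)=g(B\cup y(A),w)
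\]
whose variables are the tables. By the same proposition, the output gate induces the conjunction of all $M$ variables. We partition these variables in three steps. Put $J=\lceil\sqrt L\rceil$.

\subsubsection*{Rounds}

We set the variables to 1 in successive rounds. The \emph{support} of a gate is the set of variables on which its induced function depends, given the settings made so far. Setting variables can only shrink supports.

Process the heights $1,\dots,\lfloor L^2\rfloor$ in order. Suppose that all gates below the current height have supports of size at most $J$, as literals and constants do. The gates at the current height then have supports of size at most $2J$. In one \emph{round}, consider those whose supports have more than $J$ elements. Select among them a maximal family with pairwise disjoint supports, and set all variables in these supports to 1. By maximality, every gate considered loses a variable. After $J$ rounds, some of which may be empty, all supports at this height have size at most $J$.

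When all heights are processed, the support of the output gate has size at most $J$ and consists of all remaining variables. A final round selects the output gate.

For a selected gate $g$, let $S_g$ be its support at the time of selection. (If the output gate is selected twice, the second support is empty and we ignore it.) The sets $S_g$ partition the tables and have size at most $2J$. All but one have size greater than $J$, so at most $M/J+1$ gates are selected.

\subsubsection*{Batches}

Divide the gates selected in each round into $2D^2$ \emph{batches}. The tables of a batch are those in the sets $S_g$ of its gates. We can arrange that each batch has at most $m/D$ tables at each site.

Indeed, assign the gates to batches independently and uniformly. A site has $Dm$ tables. The number of them in a given batch is a sum of independent variables in $[0,2J]$, with mean at most $m/(2D)$. By the Chernoff bound, it exceeds $m/D$ with probability at most $\exp(-m/(12DJ))=\exp(-n^{1-o(1)})$. There are only $n^{o(1)}$ pairs of a site and a batch.

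\subsubsection*{Monomials}

Let $g$ be selected, with $S_g=\{v_1,\dots,v_a\}$. Consider the polynomial of $\hat g$ after the variables of earlier rounds have been set to 1. For $i\leq a$, choose a monomial $\mu_{g,i}\subseteq S_g$ of this polynomial that contains $v_i$. For $a<i\leq2J$, put $\mu_{g,i}=\emptyset$. Divide each batch into $2J$ \emph{stages}. The $i$-th consists of the tables in
\[
\mu_{g,i}\setminus(\mu_{g,1}\cup\dots\cup\mu_{g,i-1})
\]
for the gates $g$ of the batch.

Number all stages, including empty ones, by round, then by batch, then by $i$. Their number is
\[
R=(J\lfloor L^2\rfloor+1)\cdot2D^2\cdot2J\leq L^4<\ell/4 .
\]
Let $\sigma(v)\in[R]$ be the stage of the table $v$. This number also determines its round and batch.

\begin{proposition}\label{prop:stage}
Let $H$ be a nonempty set of tables of stage $r$. There are a set $Q$ of gates from the batch of this stage and a set $A$ of tables such that:
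\begin{enumerate}
\item $A$ consists of all tables of earlier rounds and some tables of this batch;
\item $A\cap H=\emptyset$, and all tables in $A$ have stage at most $r$;
\item $y(H)\in\List_{|H|}(f,B)$ for the test $f(O)=\bigwedge_{g\in Q}g(O\cup y(A),w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r$ be the $i$-th stage of its batch, and let $K$ be the set of tables of earlier rounds. Let $Q$ consist of the gates $g$ of the batch for which $H_g=H\cap S_g$ is nonempty. For such a gate, $H_g\subseteq\mu_{g,i}$ and
\[
0\neq\partial_{\mu_{g,i}}\hat g(K)=\sum_{A'\subseteq\mu_{g,i}\setminus H_g}\pm\,\partial_{H_g}\hat g(K\cup A').
\]
Choose a set $A'=A_g$ whose term is nonzero, and put $A=K\cup\bigcup_{g\in Q}A_g$. The first two claims hold by construction. Once $K$ is set to 1, the functions $\hat g$ for $g\in Q$ depend on the disjoint sets $S_g$. Therefore
\[
\partial_{y(H)}f(B)=\partial_H\Big(\prod_{g\in Q}\hat g\Big)(A)=\prod_{g\in Q}\partial_{H_g}\hat g(K\cup A_g)\neq0 .\qedhere
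\]
\end{proof}

\subsection{Describing a configuration}

Locating an entry in a list costs about $b$ bits, so we can afford it only for a small fraction of the tables. We use the first few at each site. Their addresses reveal most of the values at the preceding sites.

\begin{definition}[Early tables and covered layers]
A \emph{layer} is a pair $(u,j)$ of a site and a number $j\in[D]$. Its \emph{values} are the $m$ sets $x_{\beta,j}$ with $\beta$ at $u$. Let $\tau(u,j)$ be the least $r$ such that at least $m/D$ of the tables $(\beta,j')$, with $\beta$ at $u$ and $j'\leq j$, have stage at most $r$.

A table $(\beta,j)$ at $u$ is \emph{early} if $\sigma(\beta,j)\leq\tau(u,j)$. A layer $(u',j)$ is \emph{covered} if $\tau(u,j)\leq\tau(u',j)$ for some $u$ with $u'\to_ju$.
\end{definition}

These notions depend only on $\sigma$. Note that $\tau(u,j+1)\leq\tau(u,j)$.

\begin{lemma}\label{lem:count}
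There are at most $2N$ early tables. For each $j$, at least a quarter of the layers $(u,j)$ are covered.
\end{lemma}

\begin{proof}
A stage has at most $m/D$ tables at $u$. By the minimality of $\tau(u,j)$, fewer than $2m/D$ tables $(\beta,j)$ at $u$ are early. Summing over the $D\ell^D$ layers gives the first claim.

For the second, fix all coordinates except the $j$-th. The resulting $\ell$ sites form a copy of $G$ under $\to_j$. If at most $\ell/4$ of their layers $(u,j)$ were covered, Lemma~\ref{lem:robust} would give a path of at least $\ell/4$ uncovered ones. Along this path, $\tau(\cdot,j)$ strictly increases. This is impossible because $R<\ell/4$.
\end{proof}

Let $H_r$ be the set of early tables of stage $r$. If it is nonempty, choose $Q_r$ and $A_r$ for it by Proposition~\ref{prop:stage}. The \emph{record} of $x$ consists of $w$, $\sigma$ and these pairs $(Q_r,A_r)$. We fix all choices, so that each $x\in\Conf_B$ has one record.

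\begin{lemma}\label{lem:records}
There are at most $2^{s+o(n)}$ records.
\end{lemma}

\begin{proof}
The string $w$ takes $s$ bits, and $\sigma$ takes $O(M\log L)$ bits. Listing the selected gates with their batches takes $(M/J+1)\cdot O(L)$ bits. A batch has $2J$ stages. So $2J$ bits per selected gate specify all sets $Q_r$. By Proposition~\ref{prop:stage}(1), $2J$ bits per table specify all sets $A_r$. The total is $s+O(M\sqrt L)$, and $M\sqrt L\leq nL^{\varepsilon-1/2}=o(n)$.
\end{proof}

\begin{proposition}\label{prop:decode}
At most $2^{O(n)}|\Conf|^{3/4}$ configurations in $\Conf_B$ have a given record.
\end{proposition}

\begin{proof}
We describe $x$ to a decoder who knows $V$, $B$ and the record. The decoder goes through the stages in order. After stage $r$, it knows
\begin{itemize}
\item[(a)] the entry $y_v(x)$ for every table $v$ with $\sigma(v)\leq r$;
\item[(b)] whenever $\tau(u,j)\leq r$, the values of the layer $(u,j)$ and of all layers $(u',j)$ with $u'\to_ju$.
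\end{itemize}
For $r=0$ there is nothing to know. Stage $r$ has four steps.

\emph{Step 1.} Let $v=(\beta,j)$ be a table at $u$ that has stage $r$ and is not early. Then $\tau(u,j')\leq\tau(u,j)<r$ for all $j'\geq j$. By (b), the address and output of $y_v(x)$ are already known.

\emph{Step 2.} Suppose that $z_r=|H_r|$ is positive. By Proposition~\ref{prop:stage}(2), each table in $A_r$ has an earlier stage or was treated in Step 1. So the decoder knows $y(A_r)$, and hence the test $f$ of Proposition~\ref{prop:stage}(3). We give the position of $y(H_r)$ in $\List_{z_r}(f,B)$. Now (a) holds for $r$.

\emph{Step 3.} Consider each layer $(u,j)$ with $\tau(u,j)=r$ and each $u'\to_ju$. By (a), the decoder knows the entries of at least $m/D$ tables $((u,i),j')$ with $j'\leq j$. These involve at least $m/D^2$ indices $i$. Their addresses contain $x_{(u',i'),j}$ for all $i'\in\Gamma(i)$. By Lemma~\ref{lem:disperser}, at most $m/D^2$ values of $(u',j)$ are missing. We give each of them with $b$ bits.

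\emph{Step 4.} Go through the layers $(u,j)$ with $\tau(u,j)=r$ in decreasing order of $j$. If $(u,j)$ is covered, its values were obtained in Step 3 of this or an earlier stage. Otherwise, the sets $x_{\beta,j+1}$ at $u$ are known, because $j=D$ or $\tau(u,j+1)\leq r$. We specify the values of $(u,j)$ among the $W_j^m$ possibilities. Now (b) holds for $r$.

After stage $R$, the decoder knows $x$. It remains to count the descriptions.

By Lemma~\ref{lem:count}, $\sum_rz_r\leq2N$. By (\ref{eq:list}), the logarithm of the number of possibilities in all instances of Step 2 is at most
\[
\sum_{r:\,z_r>0}z_r\log\frac{18\lambda t}{qz_r}
\;\leq\;2N\log\frac{18\lambda tR}{qn}+\sum_{r:\,z_r>0}z_r\log\frac{n/R}{z_r}.
\]
The first term is $2N\cdot O(b)=O(n)$. The second is at most $n$, because $z\log(a/z)\leq a$ for all $a,z>0$.

There are $D\ell^D$ layers, and each has at most $D$ predecessors. So Step 3 uses at most $D\ell^D\cdot D\cdot(m/D^2)\cdot b=bN\leq n$ bits in total.

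By Lemma~\ref{lem:count}, the number of possibilities in all instances of Step 4 is at most $\prod_jW_j^{3N/4}=|\Conf|^{3/4}$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1/2$ and $C\geq1$. For all sufficiently large $n$, every reduction of $\FD_n$ of size at most $n^C$ and depth at most $(\log n)^{1-\varepsilon}$ has at least
\[
\frac{\varepsilon}{40}\,n\log\log n
\]
auxiliary atoms. Here $\FD_n$, which depends on $\varepsilon$ but not on $C$, is a Horn definition with at most $n$ defined atoms and $n^{1+o(1)}$ rules and open atoms.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:background}, Lemma~\ref{lem:records} and Proposition~\ref{prop:decode} give
\[
2^{-M-1}|\Conf|\leq|\Conf_B|\leq2^{s+O(n)}|\Conf|^{3/4}.
\]
Thus $s\geq\frac14\log|\Conf|-O(n)$. By (\ref{eq:entropy}), this is at least $(\varepsilon/36-o(1))\,n\log\log n$.
\end{proof}

\section{A comparison of FO(FD) and FO}\label{sec:fo}

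We now compare the two logics as languages for finite model expansion. All theories and vocabularies are finite.

\begin{definition}[Capturing]
Let $T$ and $T'$ be theories whose vocabularies contain an \emph{input vocabulary} $\Sigma$. Some other predicates of $T'$ may be \emph{built in}: for each $\nu$, they have an arbitrary fixed interpretation on $[\nu]$. The remaining symbols of $T'$ are \emph{auxiliary}. We say that $T'$ \emph{captures} $T$ if, for every $\nu$, the same $\Sigma$-structures on $[\nu]$ can be expanded to models of $T$ and to models of $T'$ with these built-in relations.
\end{definition}

\subsection{The same arity does not suffice}

Let $k\geq1$, and let $\bar x$ and $\bar z$ be $k$-tuples of variables. The theory $T_k$ consists of the sentence $\forall\bar x\,P(\bar x)$ and the definition
\[
\lfd{\forall\bar x\,\Big(P(\bar x)\rul\exists e\,\Big(\mathit{Rule}(\bar x,e)\land{}\\
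\qquad\qquad\forall\bar z\,\big(\big(\mathit{Col}(e,\bar z)\land\bigwedge_{i=1}^k\mathit{Proj}_i(\bar x,z_i)\big)\supset P(\bar z)\big)\Big)\Big)}.
\]
Its input predicates are $\mathit{Rule}$, $\mathit{Col}$ and $\mathit{Proj}_1,\dots,\mathit{Proj}_k$, all of arity $k+1$.

\begin{lemma}\label{lem:embed}
Fix $k$, let $\nu$ be large, and take $\FD_n$ with $n=\nu^k$ and $\varepsilon=1/4$. There is a map from sets $O\subseteq U$ to input structures $I_O$ on $[\nu]$ such that $I_O$ expands to a model of $T_k$ iff $O$ is sufficient. As a function of $O$, each ground atom of $I_O$ is given by a DNF of size $n^{o(1)}$.
\end{lemma}

\begin{proof}
Identify the defined atoms of $\FD_n$ with distinct elements of $[\nu]^k$. Regard each unused tuple as a further defined atom, with one rule whose body is empty.

The \emph{scope} of an atom $\bar x$ is the set of defined atoms in the bodies of its rules. It has at most $2D^6b+D+1\leq L$ elements. Let $\mathit{Proj}_i(\bar x,\cdot)$ be the $i$-th projection of this set. The product of the $k$ projections, called the \emph{box} of $\bar x$, contains the scope and has at most $L^k$ elements.

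We colour the atoms so that each member of a scope is the only atom of its colour in the corresponding box. Give a private colour to each of the $\ell^D$ atoms $c_\beta$ for which $\beta$ is last at its site. Any other clock atom lies in one scope. A data atom lies in the scopes of the atoms of at most $D\cdot\ell\cdot2D^4$ blocks, because $\Gamma$ is given by permutations. Among the atoms without a private colour, draw an arc from each member of a scope to every other member of the corresponding box. All out-degrees are $L^{O(1)}$. Every subgraph therefore has a vertex of total degree $L^{O(1)}$, and greedy colouring uses $L^{O(1)}$ further colours.

The \emph{pattern} of a rule is the set of colours of its defined body atoms. These atoms are exactly the members of the box of the head whose colours lie in the pattern. A body contains at most one clock atom and at most $2D^6b$ distinct data atoms. So the number of patterns is at most
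\[
(\ell^D+1)\,L^{O(D^6b)}=n^{o(1)}\leq\nu .
\]
Name the patterns by distinct domain elements. Let $\mathit{Col}(e,\bar z)$ hold if $e$ names a pattern containing the colour of $\bar z$. Let $\mathit{Rule}(\bar x,e)$ hold if some rule with head $\bar x$ and pattern $e$ has all its open atoms in $O$.

The rule of $T_k$ now induces on $I_O$ the same operator as the propositional rules do under $O$. Only $\mathit{Rule}$ depends on $O$. Its DNFs have size $n^{o(1)}$ because each head has $n^{o(1)}$ rules.
\end{proof}

\begin{theorem}\label{thm:arity}
Let $k\geq1$. No FO theory whose auxiliary symbols are predicates of arity at most $k$ and functions of arity less than $k$ captures $T_k$, even with arbitrary built-in relations. Every such theory fails on all sufficiently large domain sizes.
\end{theorem}

\begin{proof}
Suppose that such a theory is correct on $[\nu]$, and put $n=\nu^k$. Encode the auxiliary predicates by their truth tables and the auxiliary functions by their values in binary. This takes $O(\nu^k+\nu^{k-1}\log\nu)=O(n)$ bits. Unnest the function terms, ground the theory, replace built-in atoms by their truth values, and check that all function values are in range. The result is a circuit of constant depth and polynomial size. Substituting the DNFs of Lemma~\ref{lem:embed} gives a reduction of $\FD_n$ of constant depth and polynomial size with $O(n)$ auxiliary atoms. For large $\nu$, this contradicts Theorem~\ref{thm:main}.
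\end{proof}

\subsection{One more argument suffices}

The upper bound follows from the known characterization of nested fixpoints by signatures, or progress measures \cite{SE89,Jurdzinski00,HSC16}. In our notation it reads as follows.

Consider a fixpoint definition over a finite interpretation of its open symbols, with $n$ ground defined atoms. Number the definition and its subdefinitions $1,\dots,r$, each before those nested in it. A \emph{level mapping} for a set $A$ of ground defined atoms is a map $\mu:A\to\{0,\dots,n\}^r$ with the following property. Let $\alpha\in A$ have its rule in the $i$-th definition. Let $A_\alpha$ consist of the atoms $\alpha'\in A$ for which the first $i$ components of $\mu(\alpha')$ are lexicographically at most those of $\mu(\alpha)$, and strictly smaller if the $i$-th definition is an LFD. Then the body of $\alpha$ must be true in $A_\alpha$. The characterization states that a set with a level mapping contains only true atoms, and that the set of all true atoms has a level mapping.

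\begin{proposition}\label{prop:upper}
Let $T$ be an FO(FD) theory whose defined predicates have arity at most $k$, where $k\geq1$. There is an FO theory, with new predicates of arity at most $k+1$ and no built-in relations, whose finite models restrict to exactly the finite models of $T$.
\end{proposition}

\begin{proof}
The \emph{dual} of a definition exchanges LFDs with GFDs and replaces each body $\varphi(\bar P)$ by $\neg\varphi(\neg\bar P)$, where $\bar P$ lists the defined predicates. It defines their complements. So an interpretation satisfies a definition iff its true defined atoms have a level mapping and its false defined atoms have one for the dual.

Guess a linear order on the domain, using a predicate of arity $2\leq k+1$. On a domain of size $\nu$, a level is a tuple of a fixed number of integers of magnitude $O(\nu^k)$. It can be written in binary as a fixed number of subsets of the domain. Thus a fixed number of predicates of arity at most $k+1$ store all levels, and comparisons of levels are FO definable. The condition on $\alpha$ is expressed by conjoining each defined atom in its body with the required comparison. The encoding may allow components larger than $n$, but replacing components by their ranks preserves all comparisons.
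\end{proof}

\section{Applications}\label{sec:app}

The theory $T_k$ is a parameter-free sentence of least fixpoint logic with one fixpoint operator. Theorem~\ref{thm:arity} therefore has the following consequence.

\begin{corollary}
For every $k\geq1$, some property of finite structures with $(k+1)$-ary relations is definable with one $k$-ary least fixpoint, but not in existential second-order logic with $k$-ary relation variables and arbitrary built-in relations. In particular, a monadic least fixpoint property of three binary relations is not in monadic NP with arbitrary built-in relations.
\end{corollary}

On positive definitions, the least fixpoint, well-founded and stable semantics agree. So Theorem~\ref{thm:arity} also holds for FO(ID) \cite{DT08}. Likewise, Theorem~\ref{thm:main} applies to translations of definite programs with freely chosen input atoms into clause sets of polynomial size, provided that they preserve the models on the original atoms.

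The theorem also limits the ranges of the integer variables in a reduction to difference logic.

\begin{corollary}
Suppose that $\FD_n$ is translated into a clause set of difference logic of polynomial size, with $O(n)$ auxiliary atoms and $O(n)$ integer variables ranging over $\{0,\dots,K\}$. If the clauses are satisfiable under exactly the sufficient sets $O$, then $K\geq(\log n)^{\Omega(1)}$.
\end{corollary}

\begin{proof}
We may assume $K\leq\log n$. Write the integers in binary, and express each difference constraint and each range condition by a DNF. This gives a reduction of polynomial size and constant depth with $O(n\log(K+2))$ auxiliary atoms. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and related work}\label{sec:con}

We have shown that verifying a least fixpoint in polynomial size and small depth can require an unbounded number of guessed bits per defined atom. For finite model expansion with auxiliary predicates, eliminating definitions of arity $k$ requires arity exactly $k+1$ in the worst case.

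Several questions remain. We do not close the gap between $\Omega(n\log\log n)$ and the $O(n\log n)$ of Example~\ref{ex:levels}. Our bound is in terms of the defined atoms. It is not superlinear in the size of the definition, which includes the open atoms. The depth restriction will be hard to relax much. Formulas of polynomial size have circuits of polynomial size and depth $O(\log n/\log\log n)$, so extending Theorem~\ref{thm:main} to all such circuits would prove $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$.

Lifschitz and Razborov \cite{LR06} showed, assuming that same separation, that logic programs have no polynomial-size translation into formulas without new atoms. Hecher \cite{Hecher22} proved lower bounds on the growth of treewidth in translations to SAT under the Exponential Time Hypothesis. Theorem~\ref{thm:main} restricts the depth of the target instead, and needs no hypothesis.

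The closest earlier results concern monadic NP. Fagin, Stockmeyer and Vardi \cite{FSV95} conjectured that connectivity is outside this class for arbitrary built-in relations. Schwentick proved this for built-in relations of degree $n^{o(1)}$ and for a built-in order \cite{Schwentick95,Schwentick96}. Ajtai and Fagin \cite{AF90} treated directed reachability with restricted built-in relations. We allow arbitrary built-in relations, but for a different inductive property, and we do not settle the conjecture for connectivity. Ajtai \cite{Ajtai83} separated arity $k$ from arity $k+1$ using the parity of a $(k+1)$-ary relation, whereas our property has an inductive definition of arity $k$. Zhang \cite{Zhang26} recently settled the nondeterministic communication complexity of connectivity. Such bounds do not directly bound auxiliary atoms, since a circuit may read both halves of its input.

Our proof builds on several known ideas. Planting a pattern in a random input and following it through gates of fan-in two comes from Rossman's lower bound for clique \cite{Rossman08}. Theorem~\ref{thm:hms} extends work of H{\aa}stad \cite{Hastad14} and Rossman \cite{Rossman19}, and Lemma~\ref{lem:list} is in the spirit of Tal's bounds on Fourier coefficients \cite{Tal17}. Shrinking supports by a maximal disjoint family goes back to \cite{FSS84,Ajtai83}. Compressing values that are used before they could be computed is familiar from memory-hard functions \cite{AS15,ABP18}. What we add is the extraction of a few stages from a nondeterministic circuit, and a positive definition that stores a deep computation in its order of derivation.

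\end{document}
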